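# The worst-case rate of the Fisher-Rao gradient flow for entropic mean-field min-max games

Claude

*Autonomous unpublished manuscript*

## Abstract

Lascu, Majka and Szpruch proved that, along the Fisher-Rao gradient flow of an entropy-regularized convex-concave game, a relative entropy of at most $K$ from the equilibrium decays at least like $B_t=Ke^{-\sigma^2t/2}$. Near the equilibrium it decays twice as fast. We determine when this doubling must take place. For normalized payoffs with bounded flat derivatives, flows started at the reference measures, small $\sigma$ and $1\le K\le 8/\sigma^2$, the worst-case relative entropy at every time is $\min\{B_t,B_t^2/\sigma^4\}$, up to absolute constants. The worst-case Nikaidô-Isoda error is of order $\min\{1,\sqrt{B_t}\}$ as long as this exceeds a constant times $\sigma^2\log(1/\sigma)$. The lower bounds come from explicit matrix games in which the relative entropy is passed, almost without loss, to ever rarer actions.

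## 1 Introduction

Entropy regularization turns the cycling replicator dynamics of a zero-sum game into a convergent one. For games over probability measures, Lascu, Majka and Szpruch (2024), henceforth [LMS], showed that the resulting Fisher-Rao (FR) gradient flow converges with rate $e^{-\sigma^2t/2}$ in relative entropy and $e^{-\sigma^2t/4}$ in Nikaidô-Isoda (NI) error.

These exponents look pessimistic. Linearization at the equilibrium suggests $e^{-\sigma^2t}$ for both errors, and this is the known asymptotic rate when the players do not interact. The present paper shows that interaction can postpone the faster rate for so long that both bounds of [LMS] are attained until the NI error is, up to a logarithm, as small as the regularization itself. Beyond that point both bounds can be improved.

### 1.1 Notation and setup

Let $\mathcal X,\mathcal Y\subseteq\mathbb R^d$ carry reference probability measures $\pi,\rho$ with positive densities. For $\sigma>0$ put $\beta:=2/\sigma^2$ and consider

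$$\min_{\nu\in\mathcal P(\mathcal X)}\max_{\mu\in\mathcal P(\mathcal Y)}V^\sigma(\nu,\mu),\qquad V^\sigma(\nu,\mu):=F(\nu,\mu)+\beta^{-1}\big(\mathrm{KL}(\nu|\pi)-\mathrm{KL}(\mu|\rho)\big).$$

The mixed Nash equilibrium (MNE) is denoted by $(\nu^*,\mu^*)$, and

$$\mathrm{NI}(\nu,\mu):=\max_{\mu'}V^\sigma(\nu,\mu')-\min_{\nu'}V^\sigma(\nu',\mu).$$

We write $\operatorname{osc}g=\sup g-\inf g$. The notation $g\equiv g'$ means that $g-g'$ does not depend on the action. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.2 The Fisher-Rao gradient flow

The FR flow started at the reference measures is

$$\partial_t\log\nu_t\equiv-\frac{\delta F}{\delta\nu}(\nu_t,\mu_t,\cdot)-\frac1\beta\log\frac{\nu_t}\pi,\qquad \partial_t\log\mu_t\equiv\frac{\delta F}{\delta\mu}(\nu_t,\mu_t,\cdot)-\frac1\beta\log\frac{\mu_t}\rho,\tag{1}$$

with $(\nu_0,\mu_0)=(\pi,\rho)$. The additive constants are fixed by conservation of mass. We set

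$$D_t:=\mathrm{KL}(\nu^*|\nu_t)+\mathrm{KL}(\mu^*|\mu_t),\qquad \widetilde D_t:=\mathrm{KL}(\nu_t|\nu^*)+\mathrm{KL}(\mu_t|\mu^*).$$

In proofs we use the time $s=t/\beta$, and a prime on a function of time denotes $\mathrm d/\mathrm ds$.

#### 1.2.1 Sketch of the lower bound

The following discussion is heuristic and is not used in the proofs. For bilinear $F$ we have $D'=-D-\widetilde D$, so slow decay requires $\widetilde D\ll D$. This happens when a rare action is almost abandoned. An action with equilibrium mass $\delta$ and current mass $\delta e^{-\ell}$, where $\ell\gg1$, contributes about $\delta\ell$ to $D$ and only $\delta$ to $\widetilde D$.

Bounded payoffs force $\ell=O(\beta)$, and the regularizer shrinks $\ell$ like $e^{-s}$. Left alone, such an action therefore recovers by the time $s\approx\log\beta$.

Interaction can pass the divergence to a rarer action before this happens. The strategies may be at distance $\sqrt D$ from the MNE, and such a deviation changes logarithms of masses at speed $\beta\sqrt D$. The transfer can thus be repeated while $D\gg\beta^{-2}$. We build a chain of actions in which one transfer takes place each time $D$ halves, and in which the relative losses are summable.

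### 1.3 Our contribution

For normalized payoffs, small $\sigma$ and the initialization in (1), we determine the worst-case value of $D_t$ at all times, up to absolute constants. We do the same for the NI error down to the level $\sigma^2\log(1/\sigma)$ (Theorem 2.3). Below that level we find the worst-case exponent of the NI error, which is $\sigma^2$, but not the power of $\sigma$ in its prefactor.

The main step is a matrix game with $O(\log(1/\sigma))$ actions on which the entropy inequality of [LMS] is almost an equality until $D_t$ is of order $\sigma^4$ (Theorem 2.2). The same game saturates the known bound for two discrete-time methods over the same range (Theorem 2.5).

### 1.4 Related works

The closest upper bounds are those of [LMS] and, for matrix games in discrete time, those of Cen, Wei and Chi (2021) and Sokota et al. (2022). Our estimates (15) and (17) adapt inequality (9b) and Lemma 4 of Cen, Wei and Chi. For finite games, the identity $D'=-D-\widetilde D$ appears in Leonardos, Piliouras and Spendlove (2021).

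Without interaction the FR flow is explicit, and Domingo-Enrich and Pooladian (2023) obtained the doubled asymptotic exponent in that case. Liu, Majka and Szpruch (2023) and Carrillo et al. (2024) study functional inequalities for FR flows in minimization problems. In view of these works, an eventual doubling of the exponent is to be expected. The new point is the matching lower bound on its delay.

Cai et al. (2024) and Lazarsfeld et al. (2026) use equilibria with rare actions to slow down optimistic multiplicative weights. Their dynamics is unregularized, so it does not forget its past. The flow (1) forgets its past exponentially fast, and our example has to keep rebuilding the obstruction. Transferring energy along a chain of modes is a familiar theme in Hamiltonian dynamics, for example in Colliander et al. (2010), although we use no result from that literature.

## 2 Main results

**Assumption 1** (Convexity-concavity and regularity). $F$ is convex in $\nu$, concave in $\mu$, and has bounded first and second order flat derivatives. These are Assumptions 1–3 of [LMS].

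**Assumption 2** (Normalization). For $g=\frac{\delta F}{\delta\nu}$ and for $g=\frac{\delta F}{\delta\mu}$,

$$\operatorname{osc}g(\nu,\mu,\cdot)\le2,\qquad \operatorname{osc}\big(g(\nu,\mu,\cdot)-g(\nu',\mu',\cdot)\big)\le2\big(\|\nu-\nu'\|_1+\|\mu-\mu'\|_1\big).$$

Assumption 2 only fixes units: any $F$ satisfying Assumption 1 satisfies it after division by a constant.

We use the following known facts, valid under Assumption 1. The MNE exists, is unique, and is characterized by

$$\log\frac{\nu^*}\pi\equiv-\beta\frac{\delta F}{\delta\nu}(\nu^*,\mu^*,\cdot),\qquad\log\frac{\mu^*}\rho\equiv\beta\frac{\delta F}{\delta\mu}(\nu^*,\mu^*,\cdot)\tag{2}$$

(Lascu, Majka and Szpruch, 2023, Appendix A). By Theorems 2.2 and 2.3 of [LMS], equation (1) has a unique solution, $\log(\nu_t/\pi)$ and $\log(\mu_t/\rho)$ are uniformly bounded, $D_t$ is differentiable, and

$$D_t\le e^{-\sigma^2t/2}D_0,\qquad \mathrm{NI}(\nu_t,\mu_t)\le2C_\sigma e^{-\sigma^2t/4}\sqrt{D_0},\tag{3}$$

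where $C_\sigma$ does not depend on $t$.

Let $\mathcal G(\sigma,K)$ be the class of games $(\mathcal X,\mathcal Y,\pi,\rho,F)$ that satisfy Assumptions 1 and 2 and have $D_0\le K$. Put

$$B_t:=Ke^{-\sigma^2t/2}.$$

By (2) and Assumption 2 we always have $D_0\le4\beta$, so the choice $K=4\beta$ imposes no restriction.

**Remark 2.1** (Matrix games). Let $p$ be a positive probability vector and let $f$ be a skew-symmetric matrix with entries in $[-1,1]$. Take $\mathcal X=\mathcal Y\subset\mathbb R$ to be a union of disjoint closed intervals $I_i$ of lengths $p(i)$, and let $\pi=\rho$ be Lebesgue measure on it. Then

$$F(\nu,\mu)=\sum_{i,j}f(i,j)\,\nu(I_i)\,\mu(I_j)$$

satisfies both assumptions. We call this the *matrix game* $(f,p)$. Measures with constant density on each $I_i$ are identified with probability vectors.

Our first result says that the first inequality in (3) is almost an equality over a long range.

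**Theorem 2.2.** *For every $\theta\in(0,1)$ there is $C_\theta\ge1$ with the following property. If $1\le K\le\beta/C_\theta$, then $\mathcal G(\sigma,K)$ contains a matrix game with $O(\log\beta)$ actions such that*

$$(1-\theta)B_t\le D_t\le B_t\qquad\text{for all }t\ge0\text{ with }B_t\ge C_\theta\beta^{-2}.$$

The second result shows that this range cannot be extended, and describes the worst case on both sides of it.

**Theorem 2.3.** *There are absolute constants $c,C,\beta_0>0$ such that the following holds for $\beta\ge\beta_0$, $1\le K\le4\beta$ and $t\ge0$. All suprema are over $\mathcal G(\sigma,K)$.*

*(i) At every time,*
$$c\min\{B_t,\beta^2B_t^2\}\le\sup D_t\le C\min\{B_t,\beta^2B_t^2\}.$$

*(ii) If $B_t\ge C\beta^{-2}\log^2\beta$, then*
$$c\min\{1,\sqrt{B_t}\}\le\sup\mathrm{NI}(\nu_t,\mu_t)\le C\min\{1,\sqrt{B_t}\}.$$

*(iii) If $B_t\le\beta^{-2}$, then*
$$c\,\beta B_t^2\le\sup\mathrm{NI}(\nu_t,\mu_t)\le C\beta^3B_t^2.$$

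*All lower bounds are attained by matrix games. In (i) and (iii), one game serves for all $t$.*

Parts (ii) and (iii) leave open the window between their ranges, and a factor $\beta^2$ in (iii).

**Remark 2.4** (The cost of interaction). Take $K=4\beta$. By (i), the worst-case time needed to reach $D_t\le\sigma^4$ is

$$3\beta\log\beta+O(\beta)=12\,\sigma^{-2}\log(1/\sigma)+O(\sigma^{-2}).$$

Compare this with non-interactive payoffs $F=\int\varphi\,\mathrm d\nu-\int\psi\,\mathrm d\mu$, as in Appendix D of [LMS]. There $\log(\nu_t/\nu^*)\equiv e^{-t/\beta}\log(\pi/\nu^*)$, and likewise for $\mu_t$. Hoeffding's lemma gives $D_t\le\beta^2e^{-2t/\beta}$. So without interaction the doubled exponent takes over by time $\beta\log\beta$, whereas with interaction it can take three times as long.

Finally, consider the predictive update (PU) and the optimistic multiplicative weights update (OMWU) of Cen, Wei and Chi (2021). These discretizations of (1) are recalled in Appendix B.

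**Theorem 2.5.** *On the game constructed for Theorem 2.2, run PU or OMWU from $(\pi,\rho)$ with any step size $0<\eta\le1/4$. Put $B^{(n)}:=K(1-\eta\sigma^2/2)^n$. Whenever $B^{(n)}\ge C_\theta\beta^{-2}$, the iterates satisfy*

$$(1-\theta)B^{(n)}\le\mathrm{KL}(\nu^*|\nu^n)+\mathrm{KL}(\mu^*|\mu^n)\le B^{(n)}.$$

## 3 Proof of Theorem 2.2

We first define the game and state three lemmas, which are proved in Appendix A. We then follow the relative entropy through the chain of actions in Proposition 3.4.

### 3.1 The game

Put $M:=\beta/1000$. Fix $\varepsilon\in(0,1/24]$, $R>0$ and an integer $N\ge2$. For $0\le k\le N$ let

$$R_k:=2^{-k}R,\qquad\gamma_k:=\frac{\varepsilon}{4(1+\min\{k,N-k\})^2},\qquad\kappa_k:=\gamma_k^2\min\{1,\sqrt{R_k}\},\qquad\delta_k:=\frac{R_k}{M\kappa_k}.$$

Then $\sum_k\gamma_k\le\varepsilon$, and consecutive $\gamma_k$ differ by a factor of at most $4$. We assume that

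$$M\ge C_0\,\varepsilon^{-4}\max\{R,R_N^{-1/2}\},\qquad\text{where }C_0:=4^4\sup_{j\ge0}(1+j)^82^{-j/2}.\tag{4}$$

This gives $M\ge\gamma_k^{-4}\max\{R_k,R_k^{-1/2}\}$ for every $k$. Consequently,

$$\delta_k\le\gamma_k^2\min\{1,R_k\}\le\kappa_k\le\gamma_k^2,\qquad\kappa_k^2\le\gamma_k^4R_k.\tag{5}$$

The actions are $a_0,\dots,a_N$, $b_0,\dots,b_N$ and $o$. The action $a_k$ will store the divergence, $b_k$ will move it from $a_{k-1}$ to $a_k$, and $o$ holds the remaining mass. The equilibrium is the probability vector $z^*$ with

$$z^*(a_k)=\delta_k,\qquad z^*(b_k)=\gamma_k.$$

Thus $z^*(o)\ge1/2$. Since $\delta_k\ge R_k/M$, $R_k\ge M^{-2}$ and $\gamma_k\ge M^{-1/4}$, every entry of $z^*$ is at least $M^{-3}$.

Let $G$ be the skew-symmetric matrix whose nonzero entries are, up to transposition,

$$G(a_k,b_k)=2M,\qquad G(a_k,b_{k+1})=-\frac{M\kappa_k}{\kappa_{k+1}},\qquad G(b_k,b_{k+1})=-\frac{2R_k}{\kappa_k\kappa_{k+1}}.$$

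We have $\kappa_k/\kappa_{k+1}\le16\sqrt2$ and $R_k/\kappa_k^2=\gamma_k^{-4}\max\{R_k,1\}\le M$. So all entries of $G$ are at most $50M$ in absolute value.

For a path $z(s)$ of positive probability vectors, write

$$h(s):=\log\frac{z(s)}{z^*},\qquad H(s):=\mathrm{KL}(z^*|z(s)).$$

**Lemma 3.1** (Realization). *Let $p$ be a positive probability vector with $\operatorname{osc}\log(p/z^*)\le200M$. There is a matrix game $(f,p)$ with MNE $(z^*,z^*)$ whose flow is $\nu_t=\mu_t=z(t/\beta)$, where*

$$h'\equiv-h-G(z-z^*),\qquad z(0)=p.$$

*For all $s\ge0$ we have $\operatorname{osc}h(s)\le200M$. Moreover, for every action $i$,*

$$\mathrm{NI}(z,z)\ge\frac2\beta\big(h'(i)+h(i)+\log z^*(i)\big).\tag{6}$$

Our initial point is

$$p_0\propto z^*\exp\Big(-\frac R{\delta_0}\mathbf 1_{a_0}\Big).$$

It satisfies $\operatorname{osc}\log(p_0/z^*)=M\kappa_0\le M$. The right-hand side above has mass at most $1$, so $\mathrm{KL}(z^*|p_0)\le R$.

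### 3.2 Test vectors

For $w,v\in\mathbb R^{\{0,\dots,N\}}$, let $[w,v]$ be the vector with entry $\delta_jw_j$ at $a_j$, entry $\kappa_jv_j$ at $b_j$, and the entry at $o$ that makes its sum zero. For $0\le k\le N$ define $m^k:=[w,v]$ by

$$w_j=\begin{cases}-2^{j-k},&j<k,\\0,&j=k,\\1,&j>k,\end{cases}\qquad v_j=\begin{cases}2^{j-k-1},&j\le k,\\0,&j>k.\end{cases}$$

For $1\le k\le N$ put $u^k:=2m^k-m^{k-1}$. Away from $o$,

$$u^k=-\delta_{k-1}\mathbf 1_{a_{k-1}}-\delta_k\mathbf 1_{a_k}+\sum_{j>k}\delta_j\mathbf 1_{a_j}+\kappa_k\mathbf 1_{b_k}.\tag{7}$$

The strategy $z^*+u^k$ abandons $a_{k-1}$ and $a_k$. It is the idealized state of play during the $k$-th transfer.

**Lemma 3.2.** *For $0\le k\le N$ we have $Gm^k=(R_k/\delta_k)\mathbf 1_{a_k}$.*

**Lemma 3.3.** *Let $z$ be a positive probability vector, $h=\log(z/z^*)$ and $H=\mathrm{KL}(z^*|z)$. For $1\le k\le N$ and $u\in\{u^k,2m^k,-m^k\}$,*

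$$\langle u,h\rangle\le H+\varepsilon R_k.\tag{8}$$

*For every action $i$,*

$$h(i)\le\sqrt{2H/z^*(i)},\qquad|h(i)|\le H/z^*(i)+\sqrt{2H/z^*(i)}.\tag{9}$$

### 3.3 The cascade

We treat a slightly larger class of paths, in order to cover discrete time as well. Call a continuous, piecewise $C^1$ path $z(s)$ with $z(0)=p_0$ *admissible* if there is a piecewise continuous path $\bar z(s)$ of probability vectors such that

$$h'\equiv-h-G(\bar z-z^*),\qquad\bar z\le2z,\qquad H(s)\le Re^{-s}.$$

By (3), the flow of Lemma 3.1 with $p=p_0$ is admissible, with $\bar z=z$.

**Proposition 3.4.** *There are absolute constants $\varepsilon_0\in(0,1/24]$ and $C_1$ such that, if $\varepsilon\le\varepsilon_0$ and (4) holds, every admissible path has the following properties.*

*(a) $H(s)\ge(1-C_1\varepsilon)Re^{-s}$ whenever $1\le e^s\le2^N/5$.*

*(b) At some time $\bar s$ with $e^{\bar s}\ge2^N/10$, we have $h'(a_{N-1})+h(a_{N-1})\ge M\kappa_{N-1}/12$.*

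*Proof.* *Step 1: Monotone quantities.* Define

$$Y_k(s):=e^s\Big(1+\frac{\langle m^k,h(s)\rangle}{R_k}\Big),\qquad L_k(s):=\frac{e^s}R\langle u^k,h(s)\rangle=2^{1-k}\big(Y_k(s)-Y_{k-1}(s)\big).$$

Then $Y_0(0)=L_1(0)=1$. The vector $m^k$ has sum zero and $G$ is skew-symmetric, so Lemma 3.2 gives

$$\langle m^k,h\rangle'+\langle m^k,h\rangle=\langle Gm^k,\bar z-z^*\rangle=R_k\Big(\frac{\bar z(a_k)}{\delta_k}-1\Big).$$

Hence $Y_k'=e^s\bar z(a_k)/\delta_k$, and so

$$0\le Y_k'\le2e^se^{h(a_k)}.\tag{10}$$

For $k\ge1$, inequality (8) and $H\le Re^{-s}$ yield

$$L_k\le\frac{e^sH}R+\varepsilon2^{-k}e^s\le1+\varepsilon2^{-k}e^s,\tag{11}$$

$$-(2^k+\varepsilon e^s)\le Y_k-e^s\le\tfrac12(2^k+\varepsilon e^s).\tag{12}$$

The $k$-th transfer ends when $a_{k-1}$ has nearly recovered. Accordingly, set $s_0=0$ and

$$s_k:=\inf\{s\ge s_{k-1}:h(s)(a_{k-1})\ge-1/\gamma_k\}.$$

We prove by induction on $k=1,\dots,N$ that $s_{k-1}<\infty$ and

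$$\big|2^{1-k}Y_{k-1}(s_{k-1})-1\big|\le\frac14,\qquad L_k(s_{k-1})\ge1-C_3\sum_{1\le j<k}\gamma_j.\tag{13}$$

Here $C_3:=12+C_2$, where $C_2$ is the absolute constant found in Step 3. We take $\varepsilon_0\le1/(4C_3)$. The case $k=1$ is clear. Assume (13) for some $k\le N$.

*Step 2: One transfer.* Let $s\in[s_{k-1},s_k]$ be finite. By (10) and $e^{-1/\gamma_k}\le\gamma_k$,

$$0\le Y_{k-1}(s)-Y_{k-1}(s_{k-1})\le2\gamma_ke^s.$$

Together with (11), (13) and $\gamma_k\le\varepsilon/4$, this gives

$$Y_k(s)=Y_{k-1}(s)+2^{k-1}L_k(s)\le\tfrac98\,2^k+\varepsilon e^s.$$

The left inequality in (12) now gives $e^s\le\frac{17}82^k+2\varepsilon e^s$, and hence $e^s\le3\cdot2^k$. In particular $s_k<\infty$, and

$$Y_k(s_k)\le\big(\tfrac98+3\varepsilon\big)2^k\le\tfrac54\,2^k.$$

On $[s_{k-1},s_k]$ the function $Y_k$ does not decrease, while $Y_{k-1}$ increases by at most $6\gamma_k2^k$. Therefore

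$$L_k(s)\ge L_k(s_{k-1})-12\gamma_k\ge1-C_3\varepsilon\ge\tfrac34\qquad(s_{k-1}\le s\le s_k).\tag{14}$$

It follows that $Y_k(s_k)\ge\frac342^{k-1}+\frac342^{k-1}=\frac342^k$. This proves the first part of (13) for $k+1$. The right inequality in (12) then gives $(1+\varepsilon/2)e^{s_k}\ge2^k/4$. Altogether,

$$2^k/5\le e^{s_k}\le3\cdot2^k,\qquad H(s_k)\le5R_k.$$

*Step 3: Passing to the next transfer.* Let $k\le N-1$ and evaluate $h$ at $s_k$. We claim that each of the five numbers

$$-\delta_{k-1}h(a_{k-1}),\quad\delta_{k+1}h(a_{k+1}),\quad\kappa_k|h(b_k)|,\quad\kappa_{k+1}|h(b_{k+1})|,\quad\kappa_k|h(o)|$$

is at most $C\gamma_kR_k$. By the definition of $s_k$ and (5), the first is at most $\delta_{k-1}/\gamma_k\le32\gamma_kR_k$. For the others we use (9) with $H\le5R_k$, and then (5). For $j\in\{k,k+1\}$ we get

$$\begin{aligned}\delta_{k+1}h(a_{k+1})&\le\sqrt{10\,\delta_{k+1}R_k}\le\sqrt5\,\gamma_{k+1}R_k,\\ \kappa_j|h(b_j)|&\le\kappa_j\Big(\frac{5R_k}{\gamma_j}+\sqrt{\frac{10R_k}{\gamma_j}}\Big)\le(5+\sqrt{10})\gamma_jR_k,\\ \kappa_k|h(o)|&\le\kappa_k\big(10R_k+\sqrt{20R_k}\big)\le15\gamma_k^2R_k.\end{aligned}$$

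This proves the claim. By (7),

$$u^{k+1}-u^k=\delta_{k-1}\mathbf 1_{a_{k-1}}-2\delta_{k+1}\mathbf 1_{a_{k+1}}-\kappa_k\mathbf 1_{b_k}+\kappa_{k+1}\mathbf 1_{b_{k+1}}+\lambda\mathbf 1_o,$$

where $|\lambda|\le C\kappa_k$ by (5). Hence $\langle u^{k+1}-u^k,h\rangle\ge-C\gamma_kR_k$. Multiplying by $e^{s_k}/R\le3/R_k$, we obtain

$$L_{k+1}(s_k)\ge L_k(s_k)-C_2\gamma_k,$$

with an absolute constant $C_2$ that does not depend on $C_3$. Combined with the first inequality in (14), this completes the induction.

*Step 4: Conclusion.* The intervals $[s_{k-1},s_k]$ cover $[0,s_N]$, and $e^{s_N}\ge2^N/5$. On the $k$-th interval, (11) and (14) give

$$e^sH/R\ge L_k-3\varepsilon\ge1-(C_3+3)\varepsilon.$$

This proves (a).

For (b), let $E(s):=-e^s\delta_{N-1}h(s)(a_{N-1})/R$. By (7) and the claim of Step 3 with $k=N-1$,

$$E(s_{N-1})\ge L_{N-1}(s_{N-1})-C\varepsilon\ge\tfrac34-C\varepsilon.$$

By the definition of $s_N$, we have $E(s_N)\le3\delta_{N-1}/(\gamma_NR_N)\le C\varepsilon$. After decreasing $\varepsilon_0$ if necessary,

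$$\frac12\le E(s_{N-1})-E(s_N)=\frac{\delta_{N-1}}R\int_{s_{N-1}}^{s_N}e^s\big(h'(a_{N-1})+h(a_{N-1})\big)\,\mathrm ds.$$

The integral of $e^s$ over this interval is less than $3\cdot2^N$. So at some $\bar s\ge s_{N-1}$ the expression in parentheses is at least $R/(6\cdot2^N\delta_{N-1})=M\kappa_{N-1}/12$. Finally, $e^{s_{N-1}}\ge2^N/10$. ∎

*Proof of Theorem 2.2.* Take

$$\varepsilon=\min\{\varepsilon_0,\theta/C_1\},\qquad R=K/2,\qquad R_{\min}=(C_0\varepsilon^{-4}/M)^2.$$

If $C_\theta$ is large enough, then $1\le K\le\beta/C_\theta$ implies $M\ge C_0\varepsilon^{-4}R$ and $R_{\min}\le R/4$. Let $N$ be the largest integer with $R_N\ge R_{\min}$. Then $N\ge2$, $2^N\le\beta^3$, $R_N<2R_{\min}$, and (4) holds.

The game of Lemma 3.1 with $p=p_0$ has $2N+3$ actions and $D_t=2H(t/\beta)$. It therefore belongs to $\mathcal G(\sigma,K)$. If $B_t\ge20R_{\min}$, then $e^{t/\beta}\le2^N/5$, and Proposition 3.4(a) gives $D_t\ge(1-\theta)B_t$. Since $\beta^2R_{\min}$ depends only on $\theta$, we may take $C_\theta\ge20\beta^2R_{\min}$. The upper bound is (3). ∎

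## 4 Proof of Theorem 2.3

Steps 1–3 concern an arbitrary game in $\mathcal G(\sigma,K)$ and give the upper bounds. Steps 4 and 5 use the cascade. We omit the time index where possible.

*Step 1: Density ratios.* Put $h^\nu=\log(\nu_t/\nu^*)$, $h^\mu=\log(\mu_t/\mu^*)$ and

$$\Delta^\nu=\frac{\delta F}{\delta\nu}(\nu_t,\mu_t,\cdot)-\frac{\delta F}{\delta\nu}(\nu^*,\mu^*,\cdot),\qquad\Delta^\mu=\frac{\delta F}{\delta\mu}(\nu^*,\mu^*,\cdot)-\frac{\delta F}{\delta\mu}(\nu_t,\mu_t,\cdot).$$

By (1) and (2), each player satisfies $h'\equiv-h-\beta\Delta$, with $\operatorname{osc}h(0)\le2\beta$. Pinsker's inequality and (3) give

$$r:=\|\nu_t-\nu^*\|_1+\|\mu_t-\mu^*\|_1\le2\sqrt D\le2\sqrt B.$$

Assumption 2 gives $\operatorname{osc}\Delta\le\min\{4,2r\}$. By Duhamel's formula,

$$\operatorname{osc}h(s)\le2\beta e^{-s}+4\beta\int_0^se^{-(s-\xi)}\min\{1,\sqrt Ke^{-\xi/2}\}\,\mathrm d\xi.$$

Since $e^h$ is a ratio of probability densities, $\|h\|_\infty\le\operatorname{osc}h$. Since $K\ge1$, we have $e^{-s}\le\sqrt B$. Hence

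$$\omega:=\max\{\|h^\nu\|_\infty,\|h^\mu\|_\infty\}\le\min\{4\beta,\,10\beta\sqrt B\}.\tag{15}$$

*Step 2: Dissipation and the NI error.* The functions $h'$ are bounded, so we may differentiate under the integral. Conservation of mass gives $\mathrm{KL}(\nu^*|\nu_t)'=\int(h^\nu)'\,\mathrm d(\nu_t-\nu^*)$, and likewise for $\mu_t$. Thus

$$D'=-D-\widetilde D-\beta\Gamma,\qquad\Gamma:=\int\Delta^\nu\,\mathrm d(\nu_t-\nu^*)+\int\Delta^\mu\,\mathrm d(\mu_t-\mu^*).$$

Convexity-concavity gives $\Gamma\ge0$, and $\Gamma=0$ for bilinear $F$.

With respect to the equilibrium measures, $D$ has integrand $\int_0^h(e^\xi-1)\,\mathrm d\xi$ and $\widetilde D$ has integrand $\int_0^h\xi e^\xi\,\mathrm d\xi$. The ratio $\xi e^\xi/(e^\xi-1)$ lies between $e^{-|\xi|}$ and $e^{|\xi|}$. Therefore

$$e^{-\omega}D\le\widetilde D\le e^\omega D.\tag{16}$$

Next, convexity and (2) give, for every $\nu'$ of finite relative entropy,

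$$V^\sigma(\nu_t,\mu_t)-V^\sigma(\nu',\mu_t)\le\int\Delta^\nu\,\mathrm d(\nu_t-\nu')+\frac{\mathrm{KL}(\nu_t|\nu^*)-\mathrm{KL}(\nu'|\nu^*)}\beta.$$

The integral is at most $r\|\nu_t-\nu'\|_1\le\min\{2r,\ r^2+r\|\nu'-\nu^*\|_1\}$. Also $\mathrm{KL}(\nu'|\nu^*)\ge\frac12\|\nu'-\nu^*\|_1^2$. Maximizing over $\nu'$ and adding the same bound for the second player gives the right inequality in

$$\widetilde D/\beta\le\mathrm{NI}(\nu_t,\mu_t)\le\widetilde D/\beta+\min\{4r,(2+\beta)r^2\}.\tag{17}$$

The left inequality follows from $\mathrm{NI}\ge V^\sigma(\nu_t,\mu^*)-V^\sigma(\nu^*,\mu_t)$, convexity-concavity at the MNE, and (2).

*Step 3: Upper bounds.* We have

$$\widetilde D\le D+\widetilde D=\int h^\nu\,\mathrm d(\nu_t-\nu^*)+\int h^\mu\,\mathrm d(\mu_t-\mu^*)\le4\beta r.$$

So (17) gives $\mathrm{NI}\le8r\le\min\{32,16\sqrt B\}$, which is the upper bound in (ii).

Let $s_*=\log(\beta^2K)$, the time at which $B=\beta^{-2}$. For $s\le s_*$, the upper bound in (i) is (3). For $s\ge s_*$, inequalities (15) and (16) give

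$$\omega\le10e^{-(s-s_*)/2},\qquad D'\le-(1+e^{-\omega})D\le-(2-\omega)D.$$

By Gronwall's inequality,

$$D\le e^{20}\beta^{-2}e^{-2(s-s_*)}=e^{20}\beta^2B^2.$$

In this range $\omega\le10$, so (16) and (17) also give $\mathrm{NI}\le C\beta D\le C\beta^3B^2$.

*Step 4: Lower bounds in (i) and (iii).* Let $C_*$ be the constant of Theorem 2.2 for $\theta=1/2$, and take $\beta_0\ge C_*$. Set $\hat K=\min\{K,\beta/C_*\}\ge1$ and $\hat B=\hat Ke^{-s}$. Then $\hat B\ge B/(4C_*)$.

Use the game of Theorem 2.2 in $\mathcal G(\sigma,\hat K)\subseteq\mathcal G(\sigma,K)$. It satisfies $D\ge\hat B/2$ until the time $\hat s\ge0$ at which $\hat B=C_*\beta^{-2}$. For $s\ge\hat s$, apply (15) with $\hat K$ in place of $K$. Since $\Gamma=0$, we obtain

$$\omega\le10\sqrt{C_*}\,e^{-(s-\hat s)/2},\qquad D'\ge-2D-(e^\omega-1)D.$$

The integral of $e^\omega-1$ over $[\hat s,\infty)$ is bounded by an absolute constant. Hence

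$$D\ge c\beta^{-2}e^{-2(s-\hat s)}\ge c\beta^2B^2\qquad(s\ge\hat s).$$

This proves (i). If $B\le\beta^{-2}$, then $\omega\le10$, and (16) and (17) give $\mathrm{NI}\ge e^{-10}D/\beta\ge c\beta B^2$. This proves (iii).

*Step 5: Lower bound in (ii).* Fix $t$ and put $s=t/\beta$. Take $\varepsilon=\varepsilon_0$ and $R=\min\{K/2,\varepsilon^4M/C_0\}$, so that $R\ge cK$. Let $N$ be the least integer with $2^N\ge10e^s$. Then $N\ge4$ and $R_N\ge Re^{-s}/20\ge cB_t$. So (4) holds if the constant in the hypothesis of (ii) is large enough.

Let $z$ be the flow from $p_0$, and let $\bar s\ge s$ be given by Proposition 3.4(b). Since $\gamma_{N-1}=\varepsilon/16$, we have $\kappa_{N-1}\ge c\min\{1,\sqrt{B_t}\}$. By (6) and $z^*\ge M^{-3}$,

$$\mathrm{NI}(z(\bar s),z(\bar s))\ge\frac2\beta\Big(\frac{M\kappa_{N-1}}{12}-3\log M\Big)\ge c\min\{1,\sqrt{B_t}\}-\frac{6\log\beta}\beta.$$

The last term is at most half of the first when $\beta_0$ and the constant in the hypothesis are large enough.

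It remains to make this error occur at time $t$. By Lemma 3.1, the vector $p=z(\bar s-s)$ satisfies $\operatorname{osc}\log(p/z^*)\le200M$, so we may apply the lemma again with this $p$. The resulting game has $D_0=2H(\bar s-s)\le K$. The equation for $h$ is autonomous and does not involve $p$, so the flow of this game at time $t$ is $(z(\bar s),z(\bar s))$. ∎

## A Technical results and proofs

### A.1 Proof of Lemma 3.1

Put

$$q:=\log(p/z^*)-Gz^*,\qquad f(i,j):=\frac{G(i,j)+q(i)-q(j)}\beta.$$

Then $f$ is skew-symmetric. Since $\operatorname{osc}q\le300M$, we have $|f(i,j)|\le350M/\beta\le1$. For every probability vector $z$,

$$\beta fz\equiv G(z-z^*)+\log(p/z^*).\tag{18}$$

Since $f^\top=-f$, this shows that $(z^*,z^*)$ satisfies (2). It also shows that, for $\nu=\mu=z$, both equations in (1) become $h'\equiv-h-G(z-z^*)$.

We have $\operatorname{osc}G(z-z^*)\le200M$, so Duhamel's formula gives $\operatorname{osc}h\le200M$. The solution therefore exists for all times, and by uniqueness it is the FR flow.

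For any probability vector $\nu$, the definition of $f$ and $\langle z,Gz\rangle=0$ give

$$\beta V^\sigma(\nu,z)=\langle\nu-z,G(z-z^*)\rangle+\mathrm{KL}(\nu|z^*)-\mathrm{KL}(z|z^*).$$

Conservation of mass, $\langle z,h'\rangle=0$, identifies the constant in the flow:

$$h'+h=-G(z-z^*)+\langle z,G(z-z^*)\rangle+\mathrm{KL}(z|z^*).$$

Taking $\nu=\mathbf 1_i$, we find

$$-\beta V^\sigma(\mathbf 1_i,z)=h'(i)+h(i)+\log z^*(i).$$

Finally, $\mathrm{NI}(z,z)\ge V^\sigma(z,\mathbf 1_i)-V^\sigma(\mathbf 1_i,z)=-2V^\sigma(\mathbf 1_i,z)$. ∎

### A.2 Proof of Lemma 3.2

Set $w_{-1}=v_{-1}=v_{N+1}=0$. From the definition of $G$ and $M\kappa_j\delta_j=R_j$,

$$(G[w,v])(a_j)=\frac{R_j}{\delta_j}(2v_j-v_{j+1}),\qquad(G[w,v])(b_j)=-\frac{2R_j}{\kappa_j}\big((w_j+v_{j+1})-(w_{j-1}+2v_{j-1})\big),$$

and $(G[w,v])(o)=0$. For $m^k$, the number $2v_j-v_{j+1}$ equals $1$ if $j=k$ and $0$ otherwise. Both $w_j+v_{j+1}$ and $w_{j-1}+2v_{j-1}$ equal $1$ if $j>k$ and $0$ otherwise. ∎

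### A.3 Proof of Lemma 3.3

Each of the three vectors has the form $u=[w,v]$ with

$$w_j,v_j\ge-1,\qquad|w_j|,|v_j|\le2\min\{1,2^{j-k}\}.$$

By (5), $\kappa_j\le\gamma_j$ and $|u(o)|\le4\varepsilon^2\le1/2$. So $z^*+u$ is a probability vector. Again by (5),

$$\sum_{i\ne o}\frac{u(i)^2}{z^*(i)}=\sum_j\Big(\delta_jw_j^2+\frac{\kappa_j^2v_j^2}{\gamma_j}\Big)\le8\sum_j\gamma_j^2\min\{1,4^{j-k}\}R_j\le8\varepsilon^2R_k.$$

By the Cauchy-Schwarz inequality and $z^*(o)\ge1/2$, the term $u(o)^2/z^*(o)$ is at most this sum. Relative entropy is bounded by the $\chi^2$ divergence, so $\mathrm{KL}(z^*+u|z^*)\le16\varepsilon^2R_k\le\varepsilon R_k$. Now (8) follows from

$$0\le\mathrm{KL}(z^*+u|z)=\mathrm{KL}(z^*+u|z^*)+H-\langle u,h\rangle.$$

For (9), write $H=\sum_iz^*(i)\phi(h(i))$ with $\phi(\xi)=e^\xi-1-\xi\ge0$. Thus $\phi(h(i))\le H/z^*(i)$. For $\xi\ge0$ we have $\phi(\xi)\ge\xi^2/2$ and $\phi(-\xi)\ge\xi^2/(2+\xi)$. Solving these two inequalities for $\xi$ gives (9). ∎

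## B Discrete time: proof of Theorem 2.5

Put $\alpha=\eta/\beta$. In the matrix game $(f,p_0)$ the two players have identical iterates. With

$$T(z,\hat z)\propto z^{1-\alpha}p_0^\alpha\exp(-\eta f\hat z),$$

the methods read

$$\bar z^{n+1}=T(z^n,\hat z^n),\qquad z^{n+1}=T(z^n,\bar z^{n+1}),\qquad z^0=\bar z^0=p_0.$$

Here $\hat z^n=z^n$ for PU and $\hat z^n=\bar z^n$ for OMWU.

Cen, Wei and Chi (2021, Theorem 1) consider a payoff matrix $A$ with Shannon entropy regularization of strength $\tau$. They prove that the relative entropy from the equilibrium after $n$ steps is at most $(1-\eta\tau)^n$ times its initial value. With $\|A\|_\infty=\max|A(i,j)|$, their conditions are

$$\eta\le\frac1{\tau+2\|A\|_\infty}\ \text{ for PU},\qquad\eta\le\min\Big\{\frac1{2\tau+2\|A\|_\infty},\frac1{4\|A\|_\infty}\Big\}\ \text{ for OMWU}.$$

Up to exchanging the roles of rows and columns, our iteration is theirs with $\tau=1/\beta\le1$ and

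$$A(i,j)=f(i,j)-\frac1\beta\log\frac{p_0(i)}{p_0(j)}=\frac{G(i,j)+\tilde q(i)-\tilde q(j)}\beta,\qquad\tilde q:=-Gz^*-\log z^*.$$

We have $\|A\|_\infty\le(150M+3\log M)/\beta\le1$, so every $\eta\le1/4$ is allowed. Hence

$$\mathrm{KL}(z^*|z^n)\le R(1-\alpha)^n,$$

which is the upper bound.

For the lower bound we interpolate the iterates by an admissible path. Let $h^n=\log(z^n/z^*)$. By (18),

$$\log\frac{T(z^n,\hat z)}{z^*}\equiv h^n-\alpha\big(h^n+G(\hat z-z^*)\big).$$

By induction, $\operatorname{osc}h^n\le200M$. For $e^{-s}=(1-\alpha)^n(1-\lambda)$ with $0\le\lambda<\alpha$, define

$$\bar z(s):=\bar z^{n+1},\qquad h(s)\equiv h^n-\lambda\big(h^n+G(\bar z^{n+1}-z^*)\big),$$

with $z(s)=z^*e^{h(s)}$ normalized to have mass one. This path is continuous and passes through the iterates. We check the three conditions for admissibility.

- Since $\lambda'=1-\lambda$, we have $h'\equiv-h-G(\bar z-z^*)$.
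- We have $\operatorname{osc}\log(\bar z(s)/z(s))\le800\alpha M\le1/5$. Both vectors have mass one, so $\bar z\le2z$.
- The function $H=\log\langle z^*,e^h\rangle-\langle z^*,h\rangle$ is convex in $h$ and unchanged by adding constants to $h$. It is therefore convex in $\lambda$, whereas $Re^{-s}$ is affine in $\lambda$. The bound $H\le Re^{-s}$ holds at $\lambda=0$ and $\lambda=\alpha$, and hence in between.

Proposition 3.4(a), applied at $e^{-s}=(1-\alpha)^n$, now gives the lower bound exactly as in the proof of Theorem 2.2. ∎
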